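# Nonlinear Inverse Scale Space Realizes Every Monotone Wavelet Shrinkage Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*— Xu and Osher found that the inverse scale space flow of the ℓ¹ norm of wavelet coefficients is hard shrinkage, a rule that no convex variational model produces. We determine all the rules that separable convex regularizers produce in this way. Running the flow for unit time defines a bijection from the closed convex scalar regularizers with minimum value zero at the origin onto the monotone shrinkage rules. We show that k Bregman steps reproduce the rule up to a relative shift of the data of at most (log k)/k, for k ≥ 3, and that this bound is asymptotically sharp. For independent coefficients of finite variance in Gaussian noise, it follows that such a flow can attain the Bayes risk exactly if and only if the noisy coefficients have densities unimodal about zero. Convex variational models need log-concave densities and can lose an unbounded factor. Finally, Bregman iteration with nonseparable convex regularizers approaches the Bayes risk in Gaussian white noise, as the dimension and then the number of steps grow, for all stationary ergodic priors of finite variance and all priors of finite mean energy. The optimal regularizers depend on the prior and the noise level.**

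***Index Terms*— Image restoration, Bregman iteration, inverse scale space, wavelet shrinkage, convex regularization, posterior mean.**

## I. Introduction

Convex variational models include total variation denoising [1] and soft wavelet shrinkage [2], [3]. Their solution maps are nonexpansive, so they cannot remove small features without also reducing large ones. The iterative regularization method (IRM), or Bregman iteration [4], and the inverse scale space (ISS) flow [5] were introduced to repair this loss.

Xu and Osher [6] solved both procedures for the ℓ¹ norm of wavelet coefficients. IRM gave firm shrinkage [7], and ISS gave hard shrinkage. In one of their experiments, the flow of the smoothed regularizer $\sqrt{u^2+\epsilon}$ beat both soft and hard shrinkage, and they left the role and choice of $\epsilon$ open. Their results suggest two broader questions. Which denoisers can be obtained by iterating a convex model? How close to the best possible denoiser can one get by choosing the regularizer well?

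For variational models the answers are known [8]–[14], and we recall them in Section II. For ISS, later work has found exact solutions for other one-homogeneous regularizers [15], [16], proved unbiased sparse recovery [17], and obtained ISS as a limit of mirror flows [18]. Risk bounds that match those of constrained least squares up to constants are also available [19]. We know of no earlier description of the attainable rules, or of a criterion for exact optimality.

In Section III we show that the separable convex flows give exactly the monotone shrinkage rules, each of them once. Section IV treats finitely many Bregman steps. In Section V we deduce that ISS replaces log-concavity by unimodality as the condition for Bayes optimality, and we then give an asymptotic result for dependent coefficients. Section VI contains examples, including the flow of $\sqrt{u^2+\epsilon}$.

## II. Variational Shrinkage, Iterative Regularization and Inverse Scale Space

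We identify an image with its coefficient vector in an orthonormal basis. The clean image is $g$ and the noisy image is $f$. Let $\mathcal J_n$ be the set of convex lower semicontinuous functions $J:\mathbb R^n\to[0,\infty]$ with $J(0)=0$. For $J\in\mathcal J_n$ and $\lambda>0$, the variational model is

$$u=\operatorname*{argmin}_v\Big\{J(v)+\frac\lambda2\|f-v\|^2\Big\}.\tag{1}$$

IRM starts from $u^{(0)}=p^{(0)}=0$ and takes the unique solution of

$$p^{(j)}=p^{(j-1)}+\lambda(f-u^{(j)})\in\partial J(u^{(j)}),\qquad j\ge1.\tag{2}$$

Each step is a problem of the form (1). Multiplying $J$ and $\lambda$ by the same constant does not change the iterates $u^{(j)}$. The ISS flow is

$$\frac{dp}{dt}=f-u,\qquad p\in\partial J(u),\qquad p(0)=0.\tag{3}$$

Here $p$ is absolutely continuous and the equation holds for almost every $t$. Since $\partial J$ is monotone, the distance between two solutions $p$ cannot increase. Thus $p$ is unique, and so is $u$ once we require it to be right-continuous in $t$. We always stop at $t=1$, because stopping at time $t$ is the same as replacing $J$ by $J/t$.

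If $J(u)=\sum_iF_i(u_i)$ with $F_i\in\mathcal J_1$, all three methods act on each coefficient separately. For $F\in\mathcal J_1$ we write $\eta_F(f)=u(1)$ for the result of the scalar flow.

We call $\eta:\mathbb R\to\mathbb R$ a *monotone shrinkage rule* if it is nondecreasing and $\eta(f)$ lies between $0$ and $f$ for every $f$. To fix the values at jumps, we take $\eta$ right-continuous on $(0,\infty)$ and left-continuous on $(-\infty,0)$. The set of these rules is denoted by $\mathcal S$.

The scalar model (1) produces exactly the 1-Lipschitz members of $\mathcal S$ [8], [9]. The other rules require nonconvex penalties [10]. In Gaussian noise, the scalar posterior mean comes from a convex penalty if and only if the density of the noisy data is log-concave [11]–[13]. This limits learned convex regularizers [14], since the usual models for wavelet coefficients have heavy tails [20].

## III. The Shrinkage Rules Generated by Inverse Scale Space

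We first solve the scalar flow. By reflection it is enough to consider $f>0$, and only the restriction of $F$ to $[0,\infty)$ will matter.

Let $q:[0,\infty)\to[0,\infty]$ be the right derivative of $F$, with $q=\infty$ from the right endpoint of the domain of $F$ onward. Then $q$ is nondecreasing and right-continuous, and $F(u)=\int_0^uq$. Every such $q$ arises from some $F\in\mathcal J_1$. Define

$$w(x)=\inf\{u\ge0:q(u)>x\},\qquad T(u,f)=\int_0^{q(u)}\frac{dx}{f-w(x)}\quad(0\le u<f).\tag{4}$$

The next lemma identifies $T(u,f)$ as the time at which the flow passes the level $u$.

**Lemma 1.** *For $f>0$, the solution of (3) exists and is*

$$u(t)=\inf\{v\in[0,f):T(v,f)>t\},\tag{5}$$

*where the infimum of the empty set is taken to be $f$.*

*Proof.* Put $\bar p=q(f-)$. For $x<\bar p$ we have $w(x)<f$ and $x\in\partial F(w(x))$. The function $\tau(x)=\int_0^x d\xi/(f-w(\xi))$ is increasing and locally bi-Lipschitz on $[0,\bar p)$.

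For $t<\tau(\bar p)$ set $p(t)=\tau^{-1}(t)$ and $u(t)=w(p(t))$. If $\tau(\bar p)$ is finite, then $\bar p$ is finite and belongs to $\partial F(f)$. In that case set $p(t)=\bar p$ and $u(t)=f$ for $t\ge\tau(\bar p)$. This pair solves (3), and $u$ is right-continuous. Formula (5) follows from $T(v,f)=\tau(q(v))$. ∎

If $q(u)=\infty$, then $T(u,f)=\infty$. Otherwise, Fubini's theorem gives

$$T(u,f)=\int_{[0,u]}\frac{dq(s)}{f-s}=\frac{q(u)}f+\int_0^u\frac{q(u)-q(s)}{(f-s)^2}\,ds,\tag{6}$$

where $dq$ has mass $q(0)$ at the origin. Thus $T$ is nondecreasing and right-continuous in $u$. When $0<q(u)<\infty$, it is continuous in $f$ and decreases strictly to zero.

Our main result is the following.

**Theorem 1.**

(1) *The map $F\mapsto\eta_F$ is a bijection from $\mathcal J_1$ onto $\mathcal S$.*

(2) *For $u\ge0$ let $h(u)=\inf\{f:\eta_F(f)>u\}\in[u,\infty]$. Then $h(u)-u\le q(u)\le h(u)$. Whenever $u<h(u)<\infty$,*

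$$q(u)=(h(u)-u)\left(1+\int_0^u\frac{q(s)\,ds}{(h(u)-s)^2}\right).\tag{7}$$

(3) *If $|\eta_{F_1}|\le|\eta_{F_2}|$ everywhere, then $F_1\ge F_2$ everywhere.*

The proof is given in the appendix. Equation (7) is a linear Volterra equation for the derivative of the regularizer, and the appendix constructs $q$ from triangular linear systems. Monotonicity of the prescribed rule is what forces the resulting regularizer to be convex.

The result of [6] says that the flow of $|u|$ solves an ℓ⁰-penalized problem. Theorem 1 extends this to general nonconvex penalties.

**Corollary 1.** *Let $\phi:\mathbb R\to[0,\infty]$ be lower semicontinuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, with $\phi(0)=0$. There is exactly one $F\in\mathcal J_1$ such that, for every $f$, the value $\eta_F(f)$ is a global minimizer of $\phi(u)+\frac12(f-u)^2$.*

*Proof.* Minimizers exist and lie between $0$ and $f$. If $u$ and $u'$ are minimizers for $f<f'$, adding the two optimality inequalities gives $u\le u'$. Hence the minimizer is unique for all but countably many $f$. The graph of the set of minimizers is closed, so the minimizer of largest modulus defines a rule in $\mathcal S$. By one-sided continuity it is the only selection in $\mathcal S$. Now apply Theorem 1. ∎

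**Remark.** *In particular, every separable convex variational denoiser is itself given by an ISS flow, for a different regularizer. Also, for any joint law of a clean and a noisy coefficient, minimizing the mean squared error over all regularizers $F$ is a least squares problem over the convex set $\mathcal S$.*

**Remark.** *For $J(u)=F(\|u\|)$ with $F$ even, the flow stays on the ray through $f$, and its norm follows the scalar flow. Hence every block rule $f\mapsto\eta(\|f\|)f/\|f\|$ with $\eta\in\mathcal S$ is also given by a convex flow.*

## IV. Iterative Regularization with Finitely Many Steps

For $F(u)=|u|$, the $k$th Bregman iterate differs from hard shrinkage only near the threshold [6]. The following estimate holds for every regularizer, with no smoothness assumption.

Let $\delta_k\in(0,1)$ be the root of $\delta=(1-\delta)^k$. Since $(1-\delta)^k\le e^{-k\delta}$, we have $\delta_k\le(\log k)/k$ for $k\ge3$.

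**Theorem 2.** *Let $F\in\mathcal J_1$, $k\ge1$ and $\lambda=1/k$. Then $u^{(k)}$ lies between $0$ and $f$, and*

$$|\eta_F((1-\delta_k)f)|\le|u^{(k)}|\le|\eta_F(f)|.\tag{8}$$

*For each $c\in(0,1)$ and all large $k$, the first inequality fails for some $F$ and $f$ if $\delta_k$ is replaced by $c(\log k)/k$.*

*Proof.* Let $f>0$, and write $u_j,p_j$ for the iterates. Suppose $u_{j-1}\le f$. If $u_j<u_{j-1}$, then (2) gives $p_j>p_{j-1}$. If $u_j>f$, it gives $p_j<p_{j-1}$. Both contradict the monotonicity of $\partial F$. Therefore $0=u_0\le\dots\le u_k\le f$, and

$$u_{j-1}\le w(x)\le u_j\quad\text{for }p_{j-1}<x<p_j,\qquad p_j-p_{j-1}=\frac{f-u_j}{k}.\tag{9}$$

If $0\le u<u_k$, then $q(u)\le p_k$. By (9), each interval $(p_{j-1},p_j)$ contributes at most $1/k$ to the integral in (4). So $T(u,f)\le1$, which proves $u_k\le\eta_F(f)$.

Now put $f'=(1-\delta_k)f$. The first inequality is clear if $u_k\ge f'$. Otherwise, $q(u_k)\ge p_k$ and (9) give

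$$T(u_k,f')\ge\frac1k\sum_{j=1}^k\frac{f-u_j}{f'-u_{j-1}}.\tag{10}$$

The product of these $k$ fractions is

$$\frac{f-u_k}{f'}\prod_{j=1}^{k-1}\frac{f-u_j}{f'-u_j}>\frac{\delta_k}{(1-\delta_k)^k}=1.$$

By the arithmetic–geometric mean inequality, $T(u_k,f')>1$. Hence $\eta_F(f')\le u_k$.

For the last assertion let $f=1$ and $\delta=c(\log k)/k$. Choose $c',\rho\in(0,1)$ with $c'(1-\rho)/\log(1/\rho)>c$, and put $N=\lfloor c'\log k/\log(1/\rho)\rfloor$. Set

$$u_j=1-\rho^{\max(0,\,j-k+N)},\qquad p_j=\frac1k\sum_{i=1}^j(1-u_i).$$

Let $q=p_j$ on $[u_{j-1},u_j)$ and $q=p_k$ on $[u_k,\infty)$. Then $p_j\in\partial F(u_j)$, so these are the Bregman iterates.

Since $\delta\rho^{-N}=O(k^{c'-1}\log k)$, we have $u_k<1-\delta$ for large $k$. Moreover, $w=u_{j-1}$ on $(p_{j-1},p_j)$. Thus, for every $u\in[0,1-\delta)$,

$$kT(u,1-\delta)\le\frac{k-N}{1-\delta}+\frac{N\rho}{1-\delta\rho^{-N}}=k+c\log k-(1-\rho)N+o(1)<k.$$

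It follows that $\eta_F(1-\delta)=1-\delta>u_k$. ∎

## V. Optimal Denoising with Convex Regularizers

We now let $g$ be random. The smallest mean squared error of any denoiser, called the Bayes risk, is attained by the posterior mean $\mathbb E[g\mid f]$.

### A. Independent coefficients

A density is *unimodal about zero* if it is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. A law is *symmetric unimodal* if it is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$. This allows an atom at zero.

**Theorem 3.** *Let $f_i=g_i+z_i$ for $1\le i\le n$, where all the variables $g_i,z_i$ are independent and $\mathbb Eg_i^2<\infty$.*

(1) *Suppose $z_i\sim N(0,\sigma^2)$. There are $F_i\in\mathcal J_1$ such that the flow of $J(u)=\sum_iF_i(u_i)$ satisfies $u(1)=\mathbb E[g\mid f]$ if and only if the density of each $f_i$ is unimodal about zero. The $F_i$ are then unique.*

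(2) *Such $F_i$ also exist if each $g_i$ is symmetric unimodal and each $z_i$ has an even, positive, log-concave density.*

(3) *For the regularizers in (1) and (2), IRM with $\lambda=1/k$ satisfies*

$$\mathbb E\|u^{(k)}-g\|^2\le\mathbb E\big\|\mathbb E[g\mid f]-g\big\|^2+3\delta_k\,\mathbb E\|f\|^2.\tag{11}$$

*Proof.* By independence we may take $n=1$. Let $\nu$ be the density of $z$, let $m$ be that of $f$, and let $\eta(x)=\mathbb E[g\mid f=x]$. In both cases $\eta$ is continuous, by dominated convergence. For $x'>x$, log-concavity makes $\nu(x'-g)/\nu(x-g)$ nondecreasing in $g$. The posterior law therefore increases stochastically with $x$, and $\eta$ is nondecreasing. By Theorem 1, it remains to decide whether $\eta(x)$ lies between $0$ and $x$.

(1) Differentiating the Gaussian convolution gives Tweedie's formula

$$\eta(x)=x+\sigma^2m'(x)/m(x).\tag{12}$$

If $\eta\in\mathcal S$, then $xm'(x)\le0$, so $m$ is unimodal about zero. Conversely, unimodality gives $m'(0)=0$ and hence $\eta(0)=0$. Monotonicity and (12) then give $\eta\in\mathcal S$.

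(2) By symmetry $\eta$ is odd. Let $x\ge0$. For the uniform prior on $[-a,a]$,

$$(x-\eta(x))m(x)=\frac1{2a}\int_{x-a}^{x+a}s\nu(s)\,ds\ge0,\qquad m'(x)=\frac{\nu(x+a)-\nu(x-a)}{2a}\le0.$$

For $a=0$ the first quantity is $x\nu(x)\ge0$, and $m=\nu$. Both $(x-\eta)m$ and $m$ are linear in the prior. So for every mixture, $\eta\in\mathcal S$ and $m$ is unimodal about zero.

(3) The excess risk is $\mathbb E(u^{(k)}-\eta(f))^2$. Put $\theta=1-\delta_k$. By (8),

$$(u^{(k)}-\eta(f))^2\le\eta(f)^2-\eta(\theta f)^2.$$

Also $\mathbb E\eta(\theta f)^2\ge\int\eta(x)^2m(x/\theta)\,dx$. Since $m(x)\ge m(x/\theta)$ and $|\eta(x)|\le|x|$, the excess risk is at most

$$\int x^2\big(m(x)-m(x/\theta)\big)\,dx=(1-\theta^3)\,\mathbb Ef^2\le3\delta_k\,\mathbb Ef^2.\qquad∎$$

Part (2) covers the centered generalized Gaussian laws and all centered Gaussian scale mixtures of finite variance. If a coefficient has no finite exponential moment, as for a generalized Gaussian with exponent below one, its noisy density is not log-concave. In Gaussian noise the posterior mean is then not 1-Lipschitz, by (12). No model (1) is optimal in that case, while a convex flow is.

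### B. Dependent coefficients

With nonseparable regularizers, both independence and unimodality can be dropped, at the price of an asymptotic statement. Let $z$ have independent $N(0,1)$ entries, independent of $g$. We consider two settings.

- **Large images.** The image $g$ is a stationary ergodic field on $\mathbb Z^d$ with $\mathbb Eg_0^2<\infty$. We observe $f=g+\sigma z$ on a cube $\Lambda$ with $n$ sites. The risk is the mean squared error per site.
- **High resolution.** The image $g$ is any random element of $\ell^2$ with $\mathbb E\|g\|^2<\infty$. We observe the first $n$ entries of $g+\sigma z$ and extend the estimate by zeros. The risk is the total mean squared error.

In each setting, let $M(s)$ be the Bayes risk when all entries of $g+sz$ are observed. Let $R_{k,n}$ be the infimum, over $J\in\mathcal J_n$, of the risk of $u^{(k)}$ at noise level $\sigma$. By scaling, it does not depend on $\lambda$.

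**Theorem 4.** *In both settings, for $\sigma>0$ and $k\ge2$,*

$$M(\sigma)\le\limsup_{n\to\infty}R_{k,n}\le M\Big(\frac{k\sigma}{k-1}\Big).\tag{13}$$

*The right side tends to $M(\sigma)$ as $k\to\infty$.*

The construction imitates a coefficient on the sloping part of firm shrinkage in [6], which stays at zero for $k-1$ steps and then moves. The comparison of two noise levels in the next lemma is a variant of the classical resolvent identity; see [21] for a recent use of that identity with posterior means. Put $s=k\sigma/(k-1)$ and $\lambda=1/(k-1)$.

**Lemma 2.** *Let $\Psi:\mathbb R^n\to\mathbb R$ be convex and differentiable, let $c\ge\Psi(0)$, and define $J$ by its conjugate $J^*=\max(\Psi-c,0)$. Then $J\in\mathcal J_n$, and*

$$\|u^{(k)}\|\le2\|f\|,\qquad\|u^{(k)}\|\le\sup_{\|p\|\le2\|f\|}\|\nabla\Psi(p)\|.\tag{14}$$

*If $f=g+\sigma z$ and $y=g+sz$ satisfy $\Psi(f)\le c\le\Psi(y)$, then*

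$$\|u^{(k)}-g\|\le\|\nabla\Psi(y)-g\|.$$

*Proof.* Since $J^*\ge0=J^*(0)$, we have $J\ge0=J(0)$. Monotonicity of $\partial J$ and (2) give $\langle f-u^{(j)},u^{(j)}-u^{(j-1)}\rangle\ge0$. The residual norms are therefore nonincreasing, so $\|u^{(k)}\|\le2\|f\|$ and $\|p^{(k)}\|\le k\lambda\|f\|\le2\|f\|$. Also, $u^{(k)}\in\partial J^*(p^{(k)})$ lies on the segment from $0$ to $\nabla\Psi(p^{(k)})$. This proves (14).

If $\Psi(f)\le c$, then $J^*$ vanishes on the segment from $0$ to $f$. Hence $u^{(j)}=0$ and $p^{(j)}=j\lambda f$ for $j<k$, and

$$p^{(k)}=f+\lambda(f-u^{(k)})=y+\lambda(g-u^{(k)}).$$

If $\Psi(y)\ge c$, then $\nabla\Psi(y)\in\partial J^*(y)$. Monotonicity of $\partial J^*$ now gives $\langle u^{(k)}-\nabla\Psi(y),\,g-u^{(k)}\rangle\ge0$, which implies the claim. ∎

*Proof of Theorem 4.* The lower bound follows from the definition of $M$. Write $y=g+sz$ on the observed indices. For a finite set $B$ of $b$ indices, define

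$$\psi(x)=s^2\log\mathbb E\exp\Big(\frac{\langle x,g_B\rangle-\|g_B\|^2/2}{s^2}\Big).$$

This function is smooth and convex, $\psi(x)\le\|x\|^2/2$, and $\nabla\psi(y_B)=\mathbb E[g_B\mid y_B]$.

*Large images.* Take $B$ to be a cube and fix $\gamma>0$. Averaging over translates, as in cycle spinning [22], put

$$\Psi(x)=\frac1b\sum_{a:\,a+B\subset\Lambda}\psi(x_{a+B})+\frac\gamma2\|x\|^2.$$

The pair $(g,z)$ is ergodic because $z$ is mixing. Thus $\Psi(f)/n$ and $\Psi(y)/n$ converge in probability to constants $\alpha$ and $\beta$.

Jensen's inequality gives $\mathbb E\psi(y_B)\ge\mathbb E\psi(f_B)$, so $\beta-\alpha\ge\gamma(s^2-\sigma^2)/2>0$. Moreover, $\mathbb E\psi(y_B)/s^2$ is the relative entropy of $y_B$ with respect to $sz_B$, so $\beta>0$. Choose

$$c=n(\beta+\max(\alpha,0))/2.$$

Then $\Psi(0)\le0<c$, and the event $\Psi(f)\le c\le\Psi(y)$ has probability tending to one. Its complement contributes $o(1)$ to the risk, by (14) and the uniform integrability of $\|f\|^2/n$ and $\|g_\Lambda\|^2/n$.

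At all but $o(n)$ sites $i$, the entry $(\nabla\Psi(y)-\gamma y)_i$ is the average of the $b$ estimates $\mathbb E[g_i\mid y_{a+B}]$ with $i\in a+B$. By convexity and stationarity, its mean squared error is at most

$$M_B=b^{-1}\,\mathbb E\big\|g_B-\mathbb E[g_B\mid y_B]\big\|^2.$$

At the other sites some of these estimates are replaced by zero, and the mean squared error is at most $\mathbb Eg_0^2$. Lemma 2 gives

$$\limsup_nR_{k,n}^{1/2}\le M_B^{1/2}+\gamma(\mathbb Eg_0^2+s^2)^{1/2}.$$

Let $\gamma\to0$ and let $B$ grow. Martingale convergence gives $M_B\to M(s)$, which proves (13).

*High resolution.* Take $B=\{1,\dots,b\}$. For $L>\|\nabla\psi(0)\|$ put $\psi_L(x)=\min_v\{\psi(v)+L\|x-v\|\}$. This function is convex and differentiable. Its gradient has norm at most $L$ and equals $\nabla\psi$ wherever $\|\nabla\psi\|\le L$. Set

$$\Psi(x)=\psi_L(x_B)+\frac\gamma2\|x\|^2,\qquad\gamma=n^{-2/3},\qquad c=\frac{\gamma n(\sigma^2+s^2)}4.$$

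After division by $\gamma n$, the numbers $\Psi(0)$, $\Psi(f)$ and $\Psi(y)$ tend almost surely to $0$, $\sigma^2/2$ and $s^2/2$. So $\Psi(0)\le c$ for large $n$, and $\Psi(f)\le c\le\Psi(y)$ with probability tending to one.

Both $\gamma\|f\|$ and $\gamma\|y\|$ tend to zero in mean square. By (14), $\|u^{(k)}\|\le L+2\gamma\|f\|$, so the exceptional event again contributes $o(1)$. Therefore

$$\limsup_nR_{k,n}\le\mathbb E\|\nabla\psi_L(y_B)-g\|^2.$$

Let $L\to\infty$ and then $b\to\infty$. By dominated convergence and martingale convergence, the right side tends to $M(s)$.

Finally, in both settings $M(s)$ is the infimum of the risks of bounded continuous estimators that use finitely many observations. Each such risk is continuous in $s$, so $M$ is upper semicontinuous. Since $M$ is nondecreasing, $M(s)\to M(\sigma)$ as $s\downarrow\sigma$. ∎

## VI. Examples

*Hard, linear and soft shrinkage.* For $F(u)=\tau|u|$ we have $T(u,f)=\tau/f$, which gives hard shrinkage as in [6]. By Theorem 1, no other member of $\mathcal J_1$ does so. For $F(u)=u^2/(2a)$ we get $\eta_F(f)=(1-e^{-a})f$.

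Soft shrinkage has $h(u)=u+\tau$, so the condition $T(u,h(u))=1$ is a convolution equation. Its regularizer is determined by the Laplace transform

$$\int_{[0,\infty)}e^{-\xi u}\,dq(u)=\Big(\xi\int_0^\infty\frac{e^{-\xi x}}{x+\tau}\,dx\Big)^{-1},\qquad\xi>0.$$

*The smoothed flow of [6].* Let $F(u)=\sqrt{u^2+\epsilon}-\sqrt\epsilon$, and let $\eta$ be the rule obtained at any time $t>0$. Here $q\le1$ and $q'(u)\le\epsilon/u^3$. Splitting the first integral in (6) at $f/2$ gives

$$T(u,f)\le\frac2f+\frac{8\epsilon}{f^3}\log\frac{f/2}{f-u},\qquad f/2\le u<f.$$

For $f>2/t$ it follows that

$$0\le f-\eta(f)\le\frac f2\exp\Big(-\frac{(t-2/f)f^3}{8\epsilon}\Big).$$

Thus $f-\eta(f)$ is integrable on $(0,\infty)$. If $\eta$ satisfied (12), then $m$ would have a positive limit at infinity, which is impossible for a probability density. So no choice of $\epsilon$ and $t$ is exactly optimal for any prior in Gaussian noise. To reach the optimum in Theorem 3, the whole function $F$ must be adapted.

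*An unbounded gain over variational models.* Let $\sigma=1$. Let the $g_i$ be independent, equal to zero with probability $1-\alpha$, and otherwise uniform on $[-A,A]$. Hard shrinkage at the threshold $r=A^{1/4}$ has risk per coefficient at most

$$\mathbb E\big[z_1^2\mathbf 1_{|z_1|>r}\big]+\alpha+\frac\alpha{2A}\int_{-r}^r(x^2+1)\,dx.$$

For $A$ large in terms of $\alpha$, the optimal flow of Theorem 3 therefore has risk at most $2\alpha$ per coefficient.

Now take any model (1) with fixed $J$ and $\lambda$, separable or not. Conditionally on the other data, its $i$th output is a 1-Lipschitz function $D$ of $f_i$. Put $\tau=\sqrt{\log(1/\alpha)}$, with $\alpha$ small and $A\ge20\tau$.

- If $D(\tau)>1$, then $D>1/2$ on $[\tau-1/2,\tau]$. The event $g_i=0$ contributes at least $(1-\alpha)\sqrt\alpha/(8\sqrt{2\pi})$ to the risk.
- If $D(\tau)\le1$, then $g_i-D(f_i)\ge\tau-1$ whenever $g_i\ge2\tau$ and $-\tau\le z_i\le0$. This event has probability at least $\alpha/5$.

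In either case the risk per coefficient is at least $\alpha\log(1/\alpha)/6$ for small $\alpha$. In every dimension, each convex variational model thus loses a factor of at least $\log(1/\alpha)/12$ to a separable convex flow.

## VII. Conclusion

The passage from the ℓ¹ norm to hard shrinkage is one case of a bijection between convex scalar regularizers and monotone shrinkage rules. Separable convex flows therefore include all separable convex variational denoisers, the nonconvex ones of Corollary 1, and the posterior mean for independent symmetric unimodal coefficients in Gaussian noise. Finitely many Bregman steps approximate these rules with a sharp bound that is uniform over all regularizers.

The optimality results assume a known prior and a fixed stopping time, and they do not cover stopping by the discrepancy principle. Theorem 4 is an existence result, and we make no claim about the cost of evaluating its regularizers. An exact description of the nonseparable flows in a fixed dimension remains open.

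## Appendix
## The Proof of Theorem 1

The two half-lines can be treated independently, and $\eta_F(0)=0$. We work on $[0,\infty)$. By (5), for $0\le u<f$,

$$u<\eta_F(f)\ \Longrightarrow\ T(u,f)\le1\ \Longrightarrow\ u\le\eta_F(f).\tag{15}$$

(i) *The rule $\eta_F$ belongs to $\mathcal S$.* Clearly $0\le\eta_F(f)\le f$. Since $T$ is nonincreasing in $f$, (15) shows that $\eta_F$ is nondecreasing.

If $\eta_F(f)=f$, right-continuity at $f$ follows from $\eta_F(f')\le f'$. Otherwise, take any $u$ with $\eta_F(f)<u<f$. Then $T(u,f)>1$, so $T(u,f')>1$ for $f'$ near $f$. Hence $\eta_F(f')\le u$, which proves right-continuity.

(ii) *The inverse rule.* For $\eta\in\mathcal S$, the function $h(u)=\inf\{f:\eta(f)>u\}$ is nondecreasing and right-continuous, with values in $[u,\infty]$. It determines $\eta$. Indeed, if $\eta_1(f)<u<\eta_2(f)$, then $h_2(u)\le f<h_1(u)$.

We claim that the function $h_F$ belonging to $\eta_F$ is

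$$h_F(u)=\inf\{f>u:T(u,f)\le1\}.\tag{16}$$

If $\eta_F(f)>u$, then $f>u$ and $T(u,f)\le1$. Conversely, suppose that $T(u,f)\le1$, and let $f'>f$. Then $T(u,f')<1$. By right-continuity, $T(u',f')<1$ for some $u'\in(u,f')$, and so $\eta_F(f')\ge u'>u$. This proves (16).

From (4) we have $q(u)/f\le T(u,f)\le q(u)/(f-u)$. Together with (16), this gives $q(u)\le h_F(u)\le u+q(u)$. If $u<h_F(u)<\infty$, continuity in $f$ gives $T(u,h_F(u))=1$. By (6), this is equation (7). Part (2) is proved.

(iii) *Comparison and injectivity.* Suppose $\eta_{F_1}\le\eta_{F_2}$, so that $h_1\ge h_2$. We show that $q_1\ge q_2$.

Assume instead that $q_2(v)>q_1(v)$ for some $v\geq0$. By (ii),

$$q_2(v)\le h_2(v)\le h_1(v)\le v+q_1(v)<\infty.$$

So $Q=q_2-q_1$ is finite and right-continuous on $[0,v]$. Choose $\kappa>0$ with $Q(v)\ge\kappa(1+v)$. By right-continuity there is a smallest $u\in[0,v]$ with $Q(u)\ge\kappa(1+u)$. For $0\le s<u$ we then have $Q(u)-Q(s)>\kappa(u-s)$. By (6),

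$$T_2(u,f)-T_1(u,f)\ge\frac\kappa f+\kappa\int_0^u\frac{u-s}{(f-s)^2}\,ds,\qquad f>u.$$

The right side is positive. It tends to infinity as $f\downarrow u$, through the first term if $u=0$ and through the second if $u>0$.

Thus there is a unique $f_0>u$ with $T_2(u,f_0)=1$, and $T_1(u,f_0)<1$. By (16) and continuity, $h_1(u)<f_0=h_2(u)$, a contradiction. Hence $q_1\ge q_2$ and $F_1\ge F_2$. This proves part (3), and injectivity follows.

(iv) *Surjectivity.* Let $\eta\in\mathcal S$, let $h$ be its inverse as in (ii), and put $b=\inf\{u:h(u)=\infty\}\in[0,\infty]$. We set $q=\infty$ on $[b,\infty)$, where $h=\infty$ as well. It remains to define $q$ on $[0,b)$.

For an integer $N\ge1$ and each $i\ge0$ with $c_i=i/N<b$, put $f_i=h(c_i)+1/N>c_i$. Define numbers $a_i$ successively by

$$\sum_{j=0}^i\frac{a_j}{f_i-c_j}=1.\tag{17}$$

These numbers are nonnegative. Indeed, $a_0=f_0$. If $a_0,\dots,a_{i-1}\ge0$, then $f_i\ge f_{i-1}$ gives

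$$\sum_{j<i}\frac{a_j}{f_i-c_j}\le\sum_{j<i}\frac{a_j}{f_{i-1}-c_j}=1,$$

and so $a_i\ge0$.

The function $q_N(u)=\sum_{c_j\le u}a_j$ is therefore nondecreasing. With $i=\lfloor Nu\rfloor$, equation (17) gives $q_N(u)\le f_i\le h(u)+1$. By Helly's selection theorem, a subsequence of $q_N$ converges to a finite, nondecreasing, right-continuous function $q$ on $[0,b)$, at every continuity point of $q$ in $(0,b)$. Let $F(u)=\int_0^uq$.

Fix $u\in(0,b)$ at which both $q$ and $h$ are continuous, and let $i=\lfloor Nu\rfloor$. Then $f_i\to h(u)$. For every $f>u$, formula (6) and dominated convergence give, along the subsequence,

$$\sum_{j=0}^i\frac{a_j}{f-c_j}\longrightarrow T(u,f).$$

Comparing with (17), we find that $T(u,f)\le1$ for $f>h(u)$, and $T(u,f)\ge1$ for $u<f<h(u)$. The second inequality is strict, because $T(u,\cdot)$ is strictly decreasing when it is positive. By (16), $h_F(u)=h(u)$.

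Such points $u$ are dense in $[0,b)$, and both functions are right-continuous. So $h_F=h$ on $[0,b)$. Both are infinite on $[b,\infty)$. By (ii), $\eta_F=\eta$, which completes the proof. ∎
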